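\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\cc}{\mathbb C}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Trace Norm Certificates for Compressed Quantum Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the trace distance between an arbitrary unknown quantum state and a given state of low rank $k$, such as the output of a tomography algorithm, can be estimated from $n$ Pauli observations in dimension $d$ at noise level $\sigma$. Tomography itself has error of order $k\tau$, where $\tau=\sigma\sqrt{d/n}$. The minimax error for the distance is of order $k\tau/\log^2d$ if the given state has $k\ge2$ non-negligible eigenvalues, and $\tau\exp\{-\Theta(\sqrt{\log d\log\log d})\}$ if it is pure. Hence every low rank estimator has a confidence ball that is honest over all states and whose radius is the true error up to $o(k\tau)$. For $k\ge2$, a certificate that is sharp within a factor $1+\eta$ costs a fraction $d^{-\eta^{1/3+o(1)}}$ of the observations needed for tomography. We also show that with arbitrary adaptive measurements of single copies, estimating the distance to a known state of rank two can be as hard as tomography, up to logarithms.
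\end{abstract}

\section{Introduction}

In compressed quantum tomography one observes
\begin{equation}\label{model}
Y_i=\tr(X^i\theta)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\theta$ is an unknown $d\times d$ density matrix, the $X^i$ are random Pauli observables, and the errors have level $\sigma$. A state of rank $k$ can be recovered from far fewer than $d^2$ such observations \cite{GLFBE,Liu,FGLE}, and the optimal error in trace norm is of order
\[
k\tau,\qquad\text{where }\ \tau=\sigma\sqrt{d/n};
\]
see \cite{KX,CEGN}. The rank of $\theta$ is unknown, and it need not be small. An experimenter who has computed an estimate therefore needs a \emph{certificate}: a data-driven bound on its error that is valid whatever $\theta$ is. A loose certificate is expensive. If it overstates the error by a factor $A$, the experiment runs $A^2$ times too long.

Carpentier, Eisert, Gross and Nickl \cite{CEGN} constructed certificates in Frobenius norm. The squared Frobenius loss is quadratic in $\theta$, so it can be estimated without bias, for any estimator. The norm with an operational meaning is the trace norm, and there this method is not available. Their trace norm confidence ball has a radius of optimal order, but it is centred at a special estimator, contains a large unspecified constant, and assumes a bound on the rank of $\theta$. Positivity of $\theta$ is essential for such a result \cite{CN}. Certificates based on the fidelity \cite{FGLE} or on the operator norm \cite{GKKT} also give upper bounds that need not be close to the error. This leaves open the trace norm counterpart of risk estimation: given a state $\theta_0$ of rank $k$, how well can
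\[
D(\theta)=\|\theta-\theta_0\|_{S_1}
\]
be estimated, uniformly over all states $\theta$?

We answer this question. We construct a confidence interval for $D(\theta)$ whose length is of smaller order than $k\tau$, so that asymptotically exact certificates exist for every low rank estimator (Theorem \ref{upper}). We find the minimax error for each individual $\theta_0$; it is of order $k\tau/\log^2d$ for well-conditioned mixed states and much smaller for pure states (Theorem \ref{minimax}). We determine how the cost of a certificate grows with its sharpness (Theorem \ref{price}). Finally we show that the difficulty is not caused by the Pauli design, since it persists for all adaptive measurements of single copies (Theorem \ref{adaptive}).

Loss estimation in sparse regression was studied in \cite{CG}. The use of polynomial approximation and moment matching for non-smooth functionals goes back to \cite{LNS,CL}. The closest statistical result is due to Th\'epaut and Verzelen \cite{TV}, who estimate the nuclear norm of a matrix that is fully observed in Gaussian noise. In our normalisation their rate is $d\tau/\log d$, which for small $k$ is much larger than the loss we want to estimate. Trace distance estimation has also been studied with joint measurements of many copies, or with coherent access to the source \cite{CGW,LWY,Patel}. These resources are not available in (\ref{model}). The origins of our techniques are discussed in Subsection \ref{concl}.

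\section{The framework}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_1}$ for the operator, Frobenius and trace norms, and $\Theta_+$ for the set of all $d\times d$ density matrices. The given state is
\[
\theta_0=\sum_{j\le k}p_je_je_j^*,\qquad p_1\ge\dots\ge p_k>0,
\]
with orthonormal $e_j$, and $V$ is its range. The letters $c,C$ denote positive numerical constants that may change from line to line. Throughout, $d$ is larger than a numerical constant.

We use the matrix Freedman inequality \cite{Tropp} in the following form. Let $Z_i$ be martingale differences of size at most $d\times d$. Suppose that $\|Z_i\|\le b$, and that $\sum_i\ee_{i-1}Z_iZ_i^*$ and $\sum_i\ee_{i-1}Z_i^*Z_i$ have norm at most $v$. Then
\begin{equation}\label{freedman}
\pp\Big(\Big\|\sum_iZ_i\Big\|>C(\sqrt{vx}+bx)\Big)\le2de^{-x},\qquad x>0.
\end{equation}

\subsection{Pauli design and errors}

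Let $d$ be a power of two, and let $P$ be uniform on the $d^2$ tensor products of Pauli matrices, including the identity. Then $P^2=I$, and for every matrix $M$
\begin{equation}\label{pauli}
d\,\ee[\tr(PM)P]=M,\qquad \ee[PMP]=\tr(M)I/d.
\end{equation}

\begin{condition}\label{design}
The pairs $(X^i,\varepsilon_i)$ are independent, $X^i=\sqrt d\,P_i$ with $P_i$ distributed as $P$, and for a known $\sigma\ge1$ one of the following holds.
\begin{itemize}
\item[a)] $\ee[e^{s\varepsilon_i}\mid P_i]\le e^{s^2\sigma^2/2}$ for all real $s$.
\item[b)] $\varepsilon_i\sim N(0,\sigma^2)$, independently of $P_i$.
\end{itemize}
\end{condition}

Our upper bounds need only a), so the variance may be unknown. This covers the Bernoulli errors obtained by measuring each observable on $T$ copies of the state, with $\sigma^2=\max\{1,d/T\}$. The next condition concerns known quantities only and places no restriction on $\theta$.

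\begin{condition}\label{size}
$\ell:=\min\{d/k,\,n/d\}\ge\log^8n$. We put $L=\log\ell$.
\end{condition}

Liu \cite[Theorem 2.1]{Liu} proved that $Ad\log^6d$ random Pauli observables have the restricted isometry property on matrices of rank one, with constant $1/2$ and failure probability exponentially small in $A\ge C$. Apply this to blocks of observations of size of order $d\log^8n$. Under Condition \ref{size} we obtain, with probability at least $1-n^{-3}$,
\begin{equation}\label{rip}
\sum_{i\le n}|u^*X^iv|^2\le4n\qquad\text{for all unit vectors }u,v.
\end{equation}
Fix such a design and complex weights $|\omega_i|\le2$. The maximal inequality for sub-Gaussian sums and a $1/4$-net of the sphere give
\begin{equation}\label{noise}
\pp\Big(\max_{j\le n}\Big\|\sum_{i\le j}\omega_i\varepsilon_iX^i\Big\|>C\sigma\sqrt{n(d+x)}\Big)\le e^{-x},\qquad x>0.
\end{equation}

\section{Main results}

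\subsection{A confidence interval for the trace distance}

We use two independent samples of size $n$. From the first we compute a state $\bar\theta$ that is closest to $n^{-1}\sum_iY_iX^i$ in operator norm. From the second we compute
\[
\tilde\theta=\bar\theta+\frac1n\sum_{i=1}^n\omega_i\big(Y_i-\tr(X^i\bar\theta)\big)X^i,
\]
where the $\omega_i$ are independent and uniform on $\{1+\ii,1-\ii\}$. The matrix $\tilde\theta$ is not Hermitian. Since $\ee\omega_i=1$ and $\ee\omega_i^2=0$, holomorphic functions of it are almost unbiased.

Let $\rho=C_0\tau$ for a large numerical constant $C_0$. For a matrix $v$, write $H=(v-\theta_0)/\rho$ in blocks according to $\cc^d=V\oplus V^\perp$, and define the $k\times k$ Schur complement
\[
S_v(z)=H_{11}+z-H_{12}(H_{22}+z)^{-1}H_{21}.
\]
If $v$ is a state, then $H_{22}\succeq0$, and the derivative satisfies $S_v'(x)\succeq I$ for $x>0$. Put $\kappa=\ell^{-1/7}$. We call $v\in\Theta_+$ \emph{compatible} if
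\begin{equation}\label{compat}
\big\|S_v'(\re z)^{-1/2}\big(S_{\tilde\theta}(z)-S_v(z)\big)S_v'(\re z)^{-1/2}\big\|\le\kappa
\end{equation}
for all $z$ with $1\le\re z\le n$ and $|\im z|\le1$. Let $I_n$ be the smallest interval that contains $D(v)$ for all compatible $v$, and let $|I_n|$ be its length. If $S_{\tilde\theta}$ is undefined somewhere in this region, or if no state is compatible, put $I_n=[0,2]$.

\begin{theorem}\label{upper}
Assume Conditions \ref{design}a) and \ref{size}. For every $\theta\in\Theta_+$, with probability at least $1-n^{-2}$, we have $D(\theta)\in I_n$ and all of the following.
\begin{itemize}
\item[a)] $|I_n|\le Ck\tau/L^2$.
\item[b)] For every integer $m\ge4$ with $m\log m\le cL$,
\[
|I_n|\le Cm^{-3}D(\theta)+Ck\tau\,e^{-cL/(m\log m)}.
\]
\item[c)] If $k=1$, then for every integer $2\le m<d$,
\[
|I_n|\le Cm^{-2m}\min\{D(\theta),\tau\}+C\tau e^{-cL/m}.
\]
\end{itemize}
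\end{theorem}

The proof of a) gives an explicit interval of length $Ck\tau/L^2$ that contains $I_n$; see (\ref{explicit}). It is computed in polynomial time by counting negative eigenvalues of $k\times k$ matrices.

Now let $\hat\theta_n\in\Theta_+$, $n\ge1$, be any estimators computed from independent data, and let $k_n$ be their ranks. Take $\theta_0=\hat\theta_n$ and put $r_n=\sup I_n$ if Condition \ref{size} holds, and $r_n=2$ otherwise. Since $\sum_{n>d}n^{-2}\le1/d$, we obtain the following.

\begin{corollary}\label{cor}
Assume Condition \ref{design}a). For every $\theta\in\Theta_+$, with probability at least $1-1/d$, we have $\|\hat\theta_n-\theta\|_{S_1}\le r_n$ for all $n$, and
\[
r_n\le\|\hat\theta_n-\theta\|_{S_1}+Ck_n\tau/L^2
\]
for all $n$ at which Condition \ref{size} holds.
\end{corollary}

The ball of radius $r_n$ about $\hat\theta_n$ is thus honest over the whole state space. If the error of $\hat\theta_n$ is of order $k_n\tau$ or larger, the ratio of radius to error tends to one as $d\to\infty$. The rule that stops as soon as $r_n\le\epsilon$ guarantees accuracy $\epsilon$. It stops no later than the first time at which Condition \ref{size} holds and the true error is below $\epsilon-Ck_n\tau/L^2$.

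\subsection{The minimax rate}

Let $\mathcal E_n(\theta_0)$ be the infimum of those $\delta$ for which some estimator $\hat D$ based on $n$ observations satisfies $\sup_{\theta\in\Theta_+}\pp_\theta(|\hat D-D(\theta)|>\delta)\le1/3$.

\begin{theorem}\label{minimax}
Assume Condition \ref{design}b) and fix $\alpha\in(0,1/2)$. Suppose that $k\le d^{1-\alpha}$, $d^{1+\alpha}\le n\le d^{1/\alpha}$ and $k\tau\log d\le1$. Put
\[
\Sigma=\sum_{j=2}^k\min\Big\{p_j,\frac{\tau}{\log^2d}\Big\}.
\]
Then for $d\ge d_0(\alpha)$, and with $c,C$ depending only on $\alpha$,
\[
c\,\Sigma+\tau e^{-C\sqrt{\log d\log\log d}}\le\mathcal E_n(\theta_0)\le C\,\Sigma+\tau e^{-c\sqrt{\log d\log\log d}}.
\]
In particular, $\mathcal E_n(\theta_0)\asymp k\tau/\log^2d$ if $k\ge2$ and $p_k\ge\tau/\log^2d$.
\end{theorem}

The assumption $k\tau\log d\le1$ says, up to a logarithm, that rank $k$ tomography is consistent. The lower bound remains true if $\theta$ is known to have rank $O(k\log d)$.

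The rates have a simple explanation. The data determine polynomials of degree $m\approx\log d$ in the block $H_{22}$. The trace norm is non-smooth at eigenvalue zero, and positivity places this point at the edge of the spectrum of $H_{22}$, where such polynomials have resolution $m^{-2}$. If $\theta_0$ is pure, the trace constraint also separates the single negative eigenvalue of $\theta-\theta_0$ from that spectrum.

\subsection{The price of a sharp certificate}

\begin{definition}
An $(\epsilon,\eta)$-certificate for $\theta_0$ is a test that, with probability at least $2/3$, accepts each $\theta\in\Theta_+$ with $D(\theta)\le\epsilon$ and rejects each $\theta\in\Theta_+$ with $D(\theta)\ge(1+\eta)\epsilon$. We write $n^*(\epsilon,\eta)$ for the least sample size at which one exists.
\end{definition}

We compare $n^*$ with $n_0=\sigma^2k^2d/\epsilon^2$, the sample size at which $k\tau=\epsilon$.

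\begin{theorem}\label{price}
Assume Condition \ref{design}b) and fix $\alpha\in(0,1/2)$. Let $p_1=\dots=p_k=1/k$, and suppose that $k\le d^{1-\alpha}$, $\epsilon\le1/5$ and $d^{1+\alpha}\le n_0\le d^{1/\alpha}$. Define $b$ by $n^*(\epsilon,\eta)=n_0d^{-b}$. Then for $\eta\le\eta_0(\alpha)$ and $d\ge d_0(\alpha,\eta)$, with $c,C$ depending only on $\alpha$,
\begin{align*}
c\,\frac{\eta^{1/3}}{\log(1/\eta)}&\le b\le C\eta^{1/3}&&\text{if }k\ge2,\\
c\,\frac{\log\log(1/\eta)}{\log(1/\eta)}&\le b\le C\,\frac{\log\log(1/\eta)}{\log(1/\eta)}&&\text{if }k=1.
\end{align*}
\end{theorem}

A certificate of any fixed sharpness is therefore cheaper than tomography by a power of the dimension, but this power must tend to zero with $\eta$.

\subsection{Adaptive measurements of single copies}

In this subsection we leave model (\ref{model}). A \emph{single-copy protocol} measures $n$ copies of $\theta$ one at a time, with arbitrary POVMs that may depend on all earlier outcomes.

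\begin{theorem}\label{adaptive}
Let $k\ge2$, $p_1=\dots=p_k=1/k$ and $k/d\le\epsilon\le c/\log^3d$. Suppose that a single-copy protocol estimates $D(\theta)$ within $\epsilon$, with probability at least $2/3$, for every $\theta\in\Theta_+$. Then
\[
n\ge\frac{c\,k^2d}{\epsilon^2\log^5d}.
\]
If each measurement is that of a Pauli observable with outcomes $\pm1$, then $n\ge ck^2d^2/(\epsilon^2\log^5d)$.
\end{theorem}

Both bounds are optimal up to logarithms. Since $\theta-\theta_0$ has at most $k$ negative eigenvalues, it suffices to estimate $\theta$ within $\epsilon/(2k)$ in operator norm. This takes $O(k^2d/\epsilon^2)$ copies with the uniform POVM and $O(k^2d^2\epsilon^{-2}\log d)$ copies with Pauli observables \cite{GKKT}. For comparison, single-copy tomography of a state of rank $k$ takes $\Theta(k^2d/\epsilon^2)$ copies \cite{NZ}. The fidelity with $\theta_0$ depends only on the compression of $\theta$ to $V$, so with general POVMs it can be estimated at a cost that does not depend on $d$.

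\subsection{Conclusions}\label{concl}

The trace norm error of an arbitrary low rank estimator can be assessed to first order without any assumption on the true state. Relative precision tending to zero requires a fraction $d^{-o(1)}$ of the tomography budget.

Several of our tools have precedents. Adding imaginary noise to remove bias is an idea of Stefanski \cite{Stef}. The exponent $1/3$ is known from Krylov methods for low rank approximation \cite{BCW}, where it also arises from combining deflation with Chebyshev acceleration. Lemma \ref{deflate} is a version of this principle with bounded coefficients, as is needed in the presence of noise. Moment matching lower bounds for spectral functionals of quantum states appear in \cite{FOW,ZLiu}. The argument of \cite{ZLiu}, which differentiates along a path of spectra and uses martingale bounds for matrix chains, is the closest to Lemma \ref{hide}. Here we have to hide the position of $\theta$ relative to the known subspace $V$, with chains whose length grows with $d$.

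We have not removed the factor $\log(1/\eta)$ in Theorem \ref{price}, nor found the constant in the exponent for pure states. We do not know an efficient algorithm that attains parts b) and c) of Theorem \ref{upper}. Optimality for $\sigma\ll1$, ranks close to $d$, and the case $k=1$ of Theorem \ref{adaptive} are not treated.

\section{Proofs}

\subsection{Proof of Theorem \ref{upper}}

We first show that $\theta$ is compatible with high probability. The remaining steps are deterministic.

\medskip\noindent\textbf{Step I: coverage.}
Put $\Gamma=\theta-\bar\theta$. By (\ref{freedman}), (\ref{pauli}) and (\ref{noise}), with probability $1-O(n^{-3})$ we have $\|\Gamma\|\le C\tau\sqrt{\log n}$, and hence
\[
\|\Gamma\|_F^2\le\|\Gamma\|_{S_1}\|\Gamma\|\le C\tau\sqrt{\log n}.
\]
Condition on such a first sample, and write
\[
\tilde\theta-\theta=\frac1n\sum_i\omega_i\varepsilon_iX^i+\frac1n\sum_i\big(\omega_i\tr(X^i\Gamma)X^i-\Gamma\big).
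\]
Apply (\ref{freedman}) to the second sum with $b=Cd/n$ and $v=Cd\|\Gamma\|_F^2/n$. Since $\sigma\ge1$ and $\log n\le\ell^{1/8}$, its norm is at most
\[
C\tau\big(\ell^{-1/4}\log^{3/4}n+\ell^{-1/2}\log n\big)=o(\kappa\tau).
\]
In the first sum, truncate $\varepsilon_i$ at $C\sigma\sqrt{\log n}$ and recentre it conditionally on $P_i$. With probability $1-O(n^{-3})$ this changes each $\varepsilon_i$ by at most $\sigma n^{-2}$. Using (\ref{noise}) and taking $C_0$ large, we obtain an event of probability $1-O(n^{-3})$ on which
\begin{equation}\label{good}
\frac{\tilde\theta-\theta}{\rho}=G_n+G',\qquad G_j=\sum_{i\le j}\omega_iz_iP_i,\qquad\max_j\|G_j\|\le\frac18,\qquad\|G'\|\le\frac\kappa8.
\end{equation}
Here $\ee[z_i\mid P_i]=0$, $\ee[z_i^2\mid P_i]\le1/n$ and $|z_i|\le b:=C\sqrt{(\log n)/n}$.

Let $H=(\theta-\theta_0)/\rho$ and $S=S_\theta$, and fix $z$ with $\re z\ge1$. Define
\[
Q=0\oplus(H_{22}+z)^{-1},\qquad\Psi(z)=\begin{pmatrix}I\\-(H_{22}+z)^{-1}H_{21}\end{pmatrix},\qquad\Phi(G)=G(I+QG)^{-1}.
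\]
Then $\|Q\|\le1$ and $\Psi(\bar z)^*(H+z)=(S(z),0)$. For $G=G_n+G'$, the matrix $\tilde\Psi=(I+QG)^{-1}\Psi(z)$ has upper block $I$, and $(H+G+z)\tilde\Psi$ has lower block zero. Its upper block is therefore $S_{\tilde\theta}(z)$. Multiplying by $\Psi(\bar z)^*$ gives
\[
S_{\tilde\theta}(z)-S(z)=\Psi(\bar z)^*\Phi(G_n+G')\Psi(z).
\]
Since $\Psi(z)^*\Psi(z)\preceq S'(\re z)$, the matrix in (\ref{compat}) equals $U_1\Phi(G_n+G')U_2$, where $U_1,U_2$ are deterministic contractions of sizes $k\times d$ and $d\times k$.

With $Q_G=(I+QG)^{-1}Q$ we have the identity
\begin{align*}
\Phi(G+E)-\Phi(G)&=(I+GQ)^{-1}E\,(I+Q(G+E))^{-1}\\
&=(I+GQ)^{-1}E(I+Q_GE)^{-1}(I+QG)^{-1}.
\end{align*}
By its first line, dropping $G'$ costs at most $\kappa/4$. Telescoping the second line gives
\[
U_1\Phi(G_n)U_2=\sum_i\omega_iz_iA_iP_iB_i-\sum_i\omega_i^2z_i^2A_iP_iQ_{G_{i-1}}P_iB_i+O(nb^3),
\]
where $A_i=U_1(I+G_{i-1}Q)^{-1}$ and $B_i=(I+QG_{i-1})^{-1}U_2$. Set the terms with $\|G_{i-1}\|>1/8$ to zero, which changes nothing on the event (\ref{good}). Then both sums are martingales, the second because $\ee\omega_i^2=0$.

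The matrices $A_i,B_i$ are bounded and have rank at most $k$. By (\ref{pauli}), the first sum therefore satisfies (\ref{freedman}) with $v=Ck/d$ and increments at most $Cb$. The second has increments at most $Cb^2$. For any fixed $A$, outside an event of probability $n^{-A}$, it follows that
\[
\|U_1\Phi(G_n)U_2\|\le C_A\Big(\sqrt{\frac{k\log n}{d}}+\frac{\log^{3/2}n}{\sqrt n}\Big)\le\frac\kappa4.
\]
Finally $\|H\|\le1/\rho\le\sqrt n$, so on (\ref{good}) the matrix in (\ref{compat}) is $n^C$-Lipschitz in $z$. A union bound over a net of polynomial size shows that $\theta$ is compatible with probability at least $1-n^{-2}$.

\medskip\noindent\textbf{Step II: extrapolation.}
Let $v$ be any state, $H=(v-\theta_0)/\rho$ and $S=S_v$. If $x_1\ge x_2\ge\dots\ge0$ are the eigenvalues of $H_{22}$, there are vectors $b_a\in\cc^k$ with
\[
S(z)=H_{11}+z-\sum_a\frac{b_ab_a^*}{x_a+z}.
\]
For $\lambda>0$ let $N(\lambda)\le k$ be the number of negative eigenvalues of $S(\lambda)$. Since $H_{22}+\lambda\succ0$, this is also the number of eigenvalues of $H$ below $-\lambda$. In particular it vanishes for $\lambda\ge\sqrt n$. As $\tr H=0$,
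\begin{equation}\label{count}
D(v)=2\rho h,\qquad h:=\int_0^\infty N(\lambda)\,d\lambda\ \ge\ -\tr H_{11}=\sum_ax_a.
\end{equation}
The derivative $S'$ is decreasing on $(0,\infty)$, and a termwise comparison gives
\begin{equation}\label{mono}
S(\lambda-\delta)\preceq S(\lambda)-\delta S'(\lambda),\qquad S(\lambda)+\delta S'(\lambda)\preceq S(\lambda+2\delta),\qquad0<\delta\le\lambda/2.
\end{equation}

Compatibility controls $S(z)$ only for $\re z\ge1$, and we need $S$ near zero. Put $u(y)=y/(y+2)$. Let $R(y)$ be $1-u(y)$ times a scalar or matrix polynomial in $u(y)$, with $R(0)=I$. For $0<\lambda\le\sqrt n$ define
\[
\T S=-\frac1{2\pi\ii}\oint_{|w-2|=1}R(-\bar w)^*\,S(\lambda+w)\,R(-w)\,\frac{dw}{w}.
\]
The integrand is rational and is $O(|w|^{-2})$ at infinity. Its poles outside the circle are $w=0$ and $w=-y_a$, where $y_a=x_a+\lambda$. Summing the residues gives
\begin{equation}\label{residue}
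\T S=S(\lambda)+\sum_a\frac{R(y_a)^*b_ab_a^*R(y_a)}{y_a}\ \succeq\ S(\lambda).
\end{equation}
On the contour, (\ref{compat}) applies at $z=\lambda+w$, and
\[
|w|\ge1,\qquad|u(-w)|\le3,\qquad|1-u(-w)|=2.
\]
The three parts of the theorem come from three choices of $R$.

\medskip\noindent\textbf{Step III: part a).}
Define the polynomial $f$ of degree $m$ by
\[
f(\sin^2\varphi)=\frac{\sin(2m+1)\varphi}{(2m+1)\sin\varphi},
\]
and take $R=(1-u)f(u)$ and $\delta=m^{-2}$. For $y>0$,
\[
R(y)^2\le\frac{1-u}{(2m+1)^2u}\le\frac{\delta}{2y}.
\]
The sum in (\ref{residue}) is thus at most $\delta S'(\lambda)/2$. Since $|f|\le1$ on $[0,1]$, we have $|R|^2\le C^m$ on the contour. Take $m=\lfloor cL\rfloor$ with $c$ so small that $C^m\kappa\le\delta/2$.

Let $\hat S(\lambda)$ be the Hermitian part of $\T S_{\tilde\theta}$, and $\hat N(\lambda)$ the number of its negative eigenvalues. For every compatible $v$ we have shown that
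\[
S(\lambda)-\delta S'(\lambda)\preceq\hat S(\lambda)\preceq S(\lambda)+\delta S'(\lambda).
\]
By (\ref{mono}), $N(\lambda+2\delta)\le\hat N(\lambda)\le N(\lambda-\delta)$ for $2\delta\le\lambda\le\sqrt n$. Since $N$ is decreasing and at most $k$, (\ref{count}) yields
\begin{equation}\label{explicit}
\hat D\le D(v)\le\hat D+8k\rho\delta,\qquad\text{where }\ \hat D=2\rho\delta\sum_{2\le j\le\sqrt n/\delta}\hat N(j\delta).
\end{equation}
This proves a).

\medskip\noindent\textbf{Step IV: part b).}
Let $v$ and $v_\sharp$ be compatible, and mark the quantities belonging to $v_\sharp$ with $\sharp$. Let $t\asymp\log m$ be the least integer with $2^{2-t}\le m^{-6}/2$. Fix $\lambda\in[\lambda_0,\sqrt n]$, where $\lambda_0\le1$ is chosen below, and put
\[
W=S'(\lambda)+S_\sharp'(\lambda),\qquad Z=\lambda W+\sum_a\frac{b_ab_a^*}{y_a}.
\]
Apply Lemma \ref{deflate} below to the points $s_a=u(y_a)/u(\lambda)\in[1,y_a/\lambda]$ and the vectors $g_a=Z^{-1/2}b_a/\sqrt{y_a}$. With the resulting polynomial $f$, take
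\[
R(y)=(1-u(y))\,Z^{-1/2}f\big(u(y)/u(\lambda)\big)Z^{1/2}.
\]
By (\ref{residue}), $\T S\preceq S(\lambda)+2^{1-t}Z$ as quadratic forms on a subspace of codimension at most
\[
\frac1m\sum_a\log_+\frac{6y_a}{m^2\lambda}\le\frac1m\sum_a\log_+\frac{12x_a}{m^2\lambda}.
\]
The last step holds because, for $m\ge4$, only terms with $x_a>\lambda$ contribute.

On the contour, compatibility and the Cauchy--Schwarz inequality give
\[
\|Z^{-1/2}(S-S_\sharp)(\lambda+w)Z^{-1/2}\|\le\kappa/\lambda.
\]
The argument of $f$ has modulus at most $9/\lambda_0$ there. Since $\int_1^2f^*f\preceq2I$, an expansion in Legendre polynomials gives $\|f\|\le(C/\lambda_0)^{mt}$. Hence
\[
\T S_\sharp\preceq\T S+\kappa(C_1/\lambda_0)^{3mt}Z
\]
for a numerical constant $C_1$. Choose $\lambda_0=2C_1\kappa^{1/(3mt)}$, which is at most one when $m\log m\le cL$. On the above subspace we then have
\[
S_\sharp(\lambda)\preceq\T S_\sharp\preceq S(\lambda)+2^{2-t}Z.
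\]
Restrict further to vectors orthogonal to all $b_a$ with $x_a>m^3\lambda$. On these, $Z\preceq2m^3\lambda W$. With $\zeta=m^{-3}$ we conclude that $S_\sharp(\lambda)\preceq S(\lambda)+\zeta\lambda W$ on a subspace of codimension at most
\[
q(\lambda)=\frac1m\sum_a\log_+\frac{12x_a}{m^2\lambda}+\#\{a:x_a>m^3\lambda\}.
\]
By (\ref{mono}), this implies
\[
N_\sharp((1-\zeta)\lambda)\ge N((1+2\zeta)\lambda)-q(\lambda).
\]
For $\lambda>\sqrt n$ the same inequality is trivial. By (\ref{count}), $\int_0^\infty q=13\zeta\sum_ax_a\le13\zeta h$. Integrating over $\lambda\ge\lambda_0$ gives $h_\sharp\ge(1-16\zeta)h-k\lambda_0$. Therefore
\[
|I_n|\le16\zeta\sup I_n+2k\rho\lambda_0.
\]
Since $\sup I_n\le D(\theta)+|I_n|$ and $16\zeta\le1/4$, this proves b).

\medskip\noindent\textbf{Step V: part c).}
Let $k=1$. For any state, $S'\ge1$ on $(0,\infty)$, and $S(h)=0$ if $h>0$. For positive $x\ge h$ we have $S(x)\ge0$. Since $H_{11}\le0$, this gives
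\[
\sum_a\frac{|b_a|^2}{x_a+x}\le x,\qquad S'(x)\le2.
\]
Take compatible states with $h>h_\sharp$ and put $\lambda=h$. Then $h-h_\sharp\le S_\sharp(\lambda)$. If $\lambda\ge1$, compatibility gives $S_\sharp(\lambda)=S_\sharp(\lambda)-S(\lambda)\le4\kappa$. If $\lambda<1$, take
\[
R(y)=(1-u(y))\Big(1-\frac{u(y)}{u(\lambda)}\Big)^m\prod_{a\le m}\Big(1-\frac{u(y)}{u(y_a)}\Big).
\]
This vanishes at $y_1,\dots,y_m$. For $a>m$ we have $x_a\le\lambda/m$ by (\ref{count}), so $|R(y_a)|\le m^{-m}$. On the contour, $|R|\le2(10/\lambda)^{2m}$. By (\ref{residue}),
\[
h-h_\sharp\le\T S_\sharp\le\T S+16\kappa(10/\lambda)^{4m}\le m^{-2m}\lambda+16\kappa(10/\lambda)^{4m}.
\]
Use this bound if $\lambda\ge10\kappa^{1/(8m)}$, and use $h-h_\sharp\le\lambda$ otherwise. In all cases
\[
h-h_\sharp\le m^{-2m}\min\{h,1\}+16\kappa^{1/(8m)},
\]
and c) follows as at the end of Step IV. \qed

\medskip
It remains to prove the lemma used in Step IV.

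\begin{lemma}\label{deflate}
Let finitely many $s_a\ge1$ and $g_a\in\cc^k$ be given, with $\sum_ag_ag_a^*\preceq I$, and let $m\ge4$ and $t\ge1$ be integers. There is a $k\times k$ matrix polynomial $f$ of degree at most $mt$, with $f(0)=I$ and $\int_1^2f^*f\preceq2I$, such that $\sum_af(s_a)^*g_ag_a^*f(s_a)$ has at most
\[
\frac1m\sum_a\log_+(6s_a/m^2)
\]
eigenvalues larger than $2^{1-t}$.
\end{lemma}

\begin{proof}
Consider the matrix measure $d\mu=\sum_ag_ag_a^*\delta_{s_a}+I\,1_{[1,2]}(s)\,ds$. It has orthonormal matrix polynomials $\phi_i$ of every degree $i\ge0$, with $\int\phi_i^*\,d\mu\,\phi_j=\delta_{ij}I$. The block matrix $J_{ij}=\int s\,\phi_i^*\,d\mu\,\phi_j$ is tridiagonal, and $J\succeq I$. Put $U_i=\phi_i(0)^*$ and $K_l=\sum_{i\le l}U_i^*U_i$. The three-term recurrence at $s=0$ reads $\sum_jJ_{ij}U_j=0$. The polynomial
\[
f=\sum_{i\le mt}\phi_iU_iK_{mt}^{-1}
\]
satisfies $f(0)=I$ and $\int f^*\,d\mu\,f=K_{mt}^{-1}\preceq K_0^{-1}\preceq2I$. It is enough to bound the number of eigenvalues of $K_{mt}$ below $2^{t-1}$.

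Put $c_i=-U_i^*J_{i,i+1}U_{i+1}$ and $c_{-1}=0$. The recurrence gives $U_i^*J_{ii}U_i=c_i+c_{i-1}^*$, so each $c_i$ is Hermitian. For a finitely supported sequence $\xi_i\in\cc^k$,
\[
\sum_i(\xi_i-\xi_{i+1})^*c_i(\xi_i-\xi_{i+1})=\sum_{i,j}\xi_i^*U_i^*J_{ij}U_j\xi_j\ge\sum_i\|U_i\xi_i\|^2.
\]
A sequence with a single jump shows that $c_i\succeq K_i\succ0$. Fix $l$, and let $i$ range over $l\le i<l+m$. Minimising the left side over sequences that equal a given vector up to index $l$ and vanish from index $l+m$ on, we obtain
\[
\Big(\sum_ic_i^{-1}\Big)^{-1}\succeq K_l.
\]

Let $q_l$ be the number of negative eigenvalues of $K_{l+m}-2K_l$. To bound $q=q_l$, multiply all $U_j$ on the right by $K_l^{-1/2}$. Then $K_l=I$ and $\sum_ic_i^{-1}\preceq I$. Choose a $k\times q$ isometry $E$ with $E^*K_{l+m}E\preceq2I$. Concavity of $\log\det$ gives
\[
\prod_i\det(E^*c_i^{-1}E)\le m^{-qm},\qquad\prod_i\det(E^*U_i^*U_iE)\le(2/m)^{qm},
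\]
and the second bound also holds with $U_{i+1}$ in place of $U_i$. Let $\sigma_{i1}\ge\sigma_{i2}\ge\dots$ be the singular values of $J_{i,i+1}$. Then
\[
\frac1{\det(E^*c_i^{-1}E)}\le\det(E^*c_iE)\le\Big(\prod_{j\le q}\sigma_{ij}\Big)\det(E^*U_i^*U_iE)^{1/2}\det(E^*U_{i+1}^*U_{i+1}E)^{1/2}.
\]
Multiplying over $i$ gives $\prod_i\prod_{j\le q}\sigma_{ij}\ge(m^2/2)^{qm}$. Since $6>2e$, it follows that
\[
q_l\le\frac1m\sum_{l\le i<l+m}\sum_j\log_+(6\sigma_{ij}/m^2).
\]

We have $K_{l+m}\succeq2K_l$ on a subspace of codimension $q_l$. On the intersection of these subspaces for $l=0,m,\dots,(t-1)m$, we get $K_{mt}\succeq2^{t-1}I$. It remains to check that
\[
\sum_{i<mt}\sum_j\log_+(6\sigma_{ij}/m^2)\le\sum_a\log_+(6s_a/m^2).
\]
The matrix $(J_{i+1,j})_{0\le i,j<mt}$ is block triangular. After multiplication on both sides by block diagonal unitaries it is triangular, with diagonal entries $\sigma_{ij}$. By Weyl's majorant theorem \cite[Theorem II.3.6]{Bhatia}, the left side is at most the corresponding sum over its singular values. This matrix is obtained by multiplying, on both sides by contractions, the operator $\mathrm{diag}(s_a)\oplus M$, where $M$ is multiplication by $s$ on $L^2([1,2];\cc^k)$. Its singular values above $2$ are therefore dominated by the $s_a$. Those at most $2$ do not contribute, because $m^2/6>2$.
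\end{proof}

\subsection{Proof of Theorem \ref{minimax}}

\noindent\textbf{Step I: the upper bound.}
Let $r$ be the number of $p_j\ge\tau/\log^2d$; note that $r\ge1$. Move the mass $\sum_{j>r}p_j$ to the first eigenvalue of $\theta_0$. This changes $D(\theta)$ by at most $2\Sigma$. Apply Theorem \ref{upper} to the new state and the two halves of the sample; here $L\asymp\log d$. If $r\ge2$, use a) and $r\tau/\log^2d\le2\Sigma$. If $r=1$, use c) with $m\asymp\sqrt{L/\log L}$.

\medskip\noindent\textbf{Step II: two paths of states.}
Let the integer $m\ge2$ and $\gamma>0$ satisfy
\begin{equation}\label{budget}
k(2m+2)\le d/2,\qquad10km\gamma\le1.
\end{equation}
For $t\in\{0,1\}$ define the tridiagonal matrix $B_t$ on $\cc^{\{0,\dots,m\}}$, whose standard basis we call $\delta_0,\dots,\delta_m$, by
\[
x^*B_tx=\Big|\frac{x_0}{\sqrt m}-x_1\Big|^2+\sum_{l=1}^{m-1}|x_l-x_{l+1}|^2+t|x_m|^2.
\]
For $0\le s\le\pi/2$ put $w_s=(\sin s,\cos s)^T$ and
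\[
J(s)=B_0\otimes I_2+\delta_m\delta_m^*\otimes w_sw_s^*.
\]
These matrices are positive semi-definite and unitarily equivalent to each other. They have norm at most $4$ and trace $g=4m-1+2/m\in[3m+1,4m]$. Moreover $J(0)=B_0\oplus B_1$ and $J(\pi/2)=B_1\oplus B_0$, where the first summand contains $\delta_0\otimes(1,0)^T$.

For $j\le k$, let $J^j(s)$ be a copy of $J(s)$ in $\cc^d$ in which $\delta_0\otimes(1,0)^T$ is identified with $e_j$. The other $2m+1$ basis vectors are taken in $V^\perp$, orthogonal for different $j$. The orthogonal complement $\mathcal K\subset V^\perp$ of all these blocks has dimension at least $d/2$.

\emph{Path A} is defined for $k\ge2$. Let $0\le\beta\le1/(4d)$ and $\mu_j=\min\{p_j,\gamma/(m(m+1))\}$, and put
\[
\theta(s)=\theta_0+\beta I+\sum_{j\text{ even}}\big(\gamma J^j(s)-\mu_je_je_j^*\big)-\nu\sum_{j\text{ odd}}p_je_je_j^*,
\]
where $\nu$ makes the trace one. The odd $p_j$ sum to at least $1/2$, so $0\le\nu\le1$ by (\ref{budget}). Hence $\theta(s)$ is a state, and $\theta(s)\succeq\beta I$.

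By the Cauchy--Schwarz inequality, $x^*B_1x\ge|x_0|^2/(m(m+1))$. Thus each even summand is positive semi-definite at $s=\pi/2$. At $s=0$ it has an eigenvalue at most $-\mu_j/2$, because $B_0$ annihilates $(\sqrt m,1,\dots,1)^T$. The rest of $\theta(s)-\theta_0$ does not depend on $s$. Therefore
\begin{equation}\label{gapA}
D(\theta(0))-D(\theta(\pi/2))\ge\sum_{j\text{ even}}(\mu_j-2\beta).
\end{equation}
If $\beta=0$, then also $D(\theta(\pi/2))=2\sum_{j\text{ even}}(\gamma g-\mu_j)\in[2km\gamma,4km\gamma]$.

\emph{Path B} is defined for all $k$. Put $\beta=0$ and
\[
\theta(s)=\theta_0+\gamma J^1(s)-\gamma g\,e_1e_1^*.
\]
This is a state, since $\gamma g\le1/k\le p_1$. Let $-h_t$ be the unique negative eigenvalue of $B_t-g\delta_0\delta_0^*$, so that $3m\le h_t\le4m$. By the Perron--Frobenius theorem, the corresponding unit eigenvector $x$ for $t=1$ can be taken positive. The eigenvalue equation then gives $x_1\ge x_0/(5m^{3/2})$ and $x_l\ge x_{l-1}/(5m)$ for $l\ge2$. Hence $x_m\ge(5m)^{-m-1}$. Using $x$ as a trial vector for $t=0$, we get $h_0\ge h_1+x_m^2$. Therefore
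\begin{equation}\label{gapB}
D(\theta(0))-D(\theta(\pi/2))\ge2\gamma(5m)^{-2m-2},
\end{equation}
and $D(\theta(\pi/2))=2\gamma h_1\in[6m\gamma,8m\gamma]$.

\medskip\noindent\textbf{Step III: the endpoints are hard to distinguish.}
Let $U$ be the identity on $V$ and a Haar unitary on $V^\perp$. Conjugation by $U$ does not change $D$. For a test $\chi$ with values in $[0,1]$, put
\[
F(\theta)=\int\ee_{U\theta U^*}\chi\,dU.
\]
The next lemma holds for any experiment.

\begin{lemma}\label{hide}
Let $\theta(s)$ be either path, and suppose that $\theta\mapsto\ee_\theta\chi$ extends to an entire function of the matrix entries. Suppose that at each $\theta=U\theta(s)U^*$ there is a random matrix $\Xi$ with $\ee\|\Xi\|^{m+1}\le\Lambda^{m+1}$, such that the derivative of order $m+1$ in any traceless directions $M_0,\dots,M_m$ equals $\ee[\chi\prod_l\tr(\Xi M_l)]$. Then
\[
|F(\theta(0))-F(\theta(\pi/2))|\le kd\,(32\gamma\Lambda/d)^{m+1}.
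\]
\end{lemma}

\begin{proof}
Fix $s$ and put $\Delta=\theta(s)-\beta I$, which vanishes on $\mathcal K$. Write $F^{(r)}$ for the derivative of order $r$ at $\theta(s)$. For $a,b\in\mathcal K^\perp$ and orthonormal $f_1,\dots,f_r\in\mathcal K$, define $T_0(ab^*)=F^{(1)}[ab^*]$ and
\[
T_r(ab^*)=F^{(r+1)}[af_1^*,f_1f_2^*,\dots,f_rb^*],\qquad Z_r=F^{(r)}[f_1f_2^*,\dots,f_rf_1^*].
\]
These do not depend on the choice of the $f_l$, because the unitaries of $\mathcal K$ preserve both $F$ and $\theta(s)$. Extend $T_r$ linearly to all matrices on $\mathcal K^\perp$.

By invariance and complex linearity, $F'(\theta)[A\theta-\theta A]=0$ for every $\theta$ and every matrix $A$ supported on $V^\perp$. Take $A=af_1^*$ with $a\perp V$. Differentiate this identity in the $r$ directions $f_1f_2^*,\dots,f_rb^*$, and evaluate at $\theta(s)$, where $A\theta-\theta A=-\Delta af_1^*$. Left multiplication by $A$ kills all directions but the first, and right multiplication kills all but the last. We obtain
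\[
-T_r(\Delta ab^*)+T_{r-1}(ab^*)-(b^*a)Z_r=0.
\]
Hence $T_{r-1}(M)=T_r(\Delta M)$ whenever $\tr M=0$ and the range of $M$ lies in $V^\perp$.

In each block, the velocity $\dot\theta(s)$ is supported at level $m$, and multiplication by $\Delta$ lowers the level by at most one. So for $l\le m$, the matrix $\Delta^l\dot\theta$ is a direct sum of at most $k$ copies of $\gamma^{l+1}J^l\dot J$. For $l<m$ its range lies in $V^\perp$. Its trace is zero, because the spectrum of $J(s)$ is constant. Consequently
\[
\frac{d}{ds}F(\theta(s))=T_0(\dot\theta)=T_m(\Delta^m\dot\theta),\qquad\|\Delta^m\dot\theta\|_{S_1}\le2k\gamma(4\gamma)^m.
\]

To bound $T_m$, let $\zeta=2e^{\ii\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. Then
\begin{equation}\label{zeta}
\ee\zeta=1,\qquad\ee\zeta^l=0\quad(l\ge2).
\end{equation}
Fix an orthonormal basis of $\mathcal K$, and let $\Omega=\sum_f\zeta_fff^*$ with independent copies $\zeta_f$ of $\zeta$. For any matrix $\Xi$,
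\[
\sum_{f_1,\dots,f_m\text{ distinct}}(b^*\Xi f_m)\cdots(f_2^*\Xi f_1)(f_1^*\Xi a)=\ee_\Omega\,b^*\Xi(\Omega\Xi)^ma.
\]
The sum has at least $(d/4)^m$ terms, and $\|\Omega\|\le2$. The assumed formula for the derivative holds for $F$ with $U^*\Xi U$ in place of $\Xi$. Averaging the definition of $T_m$ over the tuples therefore gives
\[
|T_m(M)|\le(8/d)^m\Lambda^{m+1}\|M\|_{S_1}.
\]
Integration over $s$ completes the proof.
\end{proof}

In model (\ref{model}) with Gaussian errors, condition on a design that satisfies (\ref{rip}). The likelihood ratio of $\theta+M$ to $\theta$ is $\ee'\exp\tr(\Xi M)$, where
\[
\Xi=\sigma^{-2}\sum_i(\varepsilon_i+\ii\varepsilon_i')X^i
\]
and $\ee'$ integrates over an independent copy $\varepsilon'$ of the errors. Differentiating in $M$ gives the formula required by the lemma. By (\ref{noise}) we may take $\Lambda=C\sqrt{nd}/\sigma=Cd/\tau$. Hence, for every test,
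\begin{equation}\label{tv}
|F(\theta(0))-F(\theta(\pi/2))|\le d^2(C\gamma/\tau)^{m+1}+n^{-3}.
\end{equation}

\medskip\noindent\textbf{Step IV: the lower bound.}
If the right side of (\ref{tv}) is less than $1/3$, then $\mathcal E_n(\theta_0)$ is at least half the gap $D(\theta(0))-D(\theta(\pi/2))$. Otherwise, comparing an estimator with the midpoint would give a test that violates (\ref{tv}).

For $k\ge2$, take Path A with $\beta=0$, $m=\lceil3\log_2d\rceil$ and $\gamma=c\tau$. By (\ref{gapA}) and the ordering of the $p_j$, the gap is at least $c\Sigma$. For any $k$, take Path B with $m=\lceil\sqrt{\log d/\log\log d}\,\rceil$ and $\gamma=c\tau d^{-3/m}$. By (\ref{gapB}), the gap is at least $\tau e^{-C\sqrt{\log d\log\log d}}$. In both cases, for small $c$, (\ref{budget}) holds and the right side of (\ref{tv}) tends to zero. \qed

\subsection{Proof of Theorem \ref{price}}

Note that $k\tau=\epsilon\sqrt{n_0/n}$. For small $\eta$, all sample sizes used below are at least $d^{1+\alpha/2}$. Thus Condition \ref{size} holds and $L\ge(\alpha/2)\log d$. The integer $m$ will depend only on $\eta$.

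To construct a certificate, accept if $\sup I_n<(1+\eta)\epsilon$. By coverage, every $\theta$ with $D(\theta)\ge(1+\eta)\epsilon$ is rejected with high probability. For $k\ge2$, choose $m\asymp\eta^{-1/3}$ so that the first term in Theorem \ref{upper}b) is at most $\eta D(\theta)/2$. Take $n=\lceil n_0d^{-b'}\rceil$ with $b'=c\alpha/(2m\log m)$, where $c$ is the constant in the exponent there. The second term is then at most $C\epsilon d^{-b'/2}$, which is less than $\eta\epsilon/2$ for large $d$. So every $\theta$ with $D(\theta)\le\epsilon$ is accepted with high probability, and $n^*\le2n$. For $k=1$, use Theorem \ref{upper}c) in the same way, with $m\asymp\log(1/\eta)/\log\log(1/\eta)$ and $b'=c\alpha/(2m)$.

For the converse, use Path A with $\beta=0$ if $k\ge2$, and Path B if $k=1$. Choose $\gamma$ so that $D(\theta(\pi/2))=\epsilon$. Then $\gamma\le\epsilon/(2km)$, so (\ref{budget}) holds. By (\ref{gapA}) and (\ref{gapB}),
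\[
\frac{D(\theta(0))}{\epsilon}-1\ge\begin{cases}1/(24m^3),&k\ge2,\\(5m)^{-2m-3},&k=1.\end{cases}
\]
Take the largest $m$ for which the right side is at least $\eta$. It is of order $\eta^{-1/3}$ in the first case and $\log(1/\eta)/\log\log(1/\eta)$ in the second. At $n=\lfloor n_0d^{-6/m}\rfloor$ we have $\gamma/\tau\le d^{-3/m}$, so the right side of (\ref{tv}) tends to zero. No certificate exists at this sample size, nor therefore at any smaller one. Hence $b\le6/m$. \qed

\subsection{Proof of Theorem \ref{adaptive}}

Take Path A with
\[
m=\lceil3\log_2d\rceil,\qquad\beta=\frac1{4d},\qquad\gamma=\frac{7m(m+1)\epsilon}{k}.
\]
The assumptions on $\epsilon$ imply (\ref{budget}), and $\mu_j=7\epsilon/k$. By (\ref{gapA}), the gap is at least $(k/3)(7\epsilon/k-1/(2d))>2\epsilon$.

The likelihood of a transcript is $\prod_{i\le n}\tr(E_i\theta)$, where $E_i\succeq0$ is the observed POVM element, or its density for continuous outcomes. This is a polynomial in $\theta$. Fix $\theta=U\theta(s)U^*$ and put
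\[
A_i=\frac{E_i}{\tr(E_i\theta)},\qquad\Xi=\sum_{i\le n}\zeta_i(A_i-I),
\]
where the $\zeta_i$ are independent copies of $\zeta$. For traceless $M_0,\dots,M_m$, the derivative of the likelihood divided by the likelihood is
\[
\sum_{i_0,\dots,i_m\text{ distinct}}\ \prod_l\tr(A_{i_l}M_l)=\ee_\zeta\prod_l\tr(\Xi M_l),
\]
by (\ref{zeta}). So Lemma \ref{hide} applies.

Each POVM sums to the identity, which gives $\ee_{i-1}A_i=I$. Since $\theta\succeq I/(4d)$, we have $0\preceq A_i\preceq aI$ with $a=4d$. For a Pauli observable $P\ne I$ the elements are $(I\pm P)/2$, each has probability at least $1/8$, and we may take $a=8$. In either case $\ee_{i-1}(A_i-I)^2\preceq aI$. Integrating (\ref{freedman}), and using $m\ge\log d$, we may take
\[
\Lambda=C\big(\sqrt{anm}+am\big).
\]
Now $\gamma am/d\le4\gamma m$ is as small as we wish if the constant in the assumption on $\epsilon$ is small. Thus $32\gamma\Lambda/d\le1/2$ whenever
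\[
n\le\frac{c\,d^2}{am\gamma^2}\asymp\frac{k^2d^2}{a\,\epsilon^2\log^5d}.
\]
For such $n$, Lemma \ref{hide} gives $|F(\theta(0))-F(\theta(\pi/2))|\le1/d$ for every test. An estimator with the stated accuracy would give a test for which this difference is at least $1/3$. The choices $a=4d$ and $a=8$ prove the two claims. \qed

\end{document}
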